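\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathtools,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\concept}[1]{\textbf{#1}}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}

\title{\LARGE \bf A Poincar\'e-Hopf Theorem for Hybrid Systems with Grazing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kvalheim's Poincar\'e-Hopf theorem for hybrid systems contains a guard index, which he evaluated for inflowing guards. We extend the theorem to continuous local semiflows with a compact set of equilibria, and we express the guard index through Euler characteristics when trajectories may graze the guard or rest on it. This formula assumes that the state space and the closure of the exit set (or of a substitute for it) are locally contractible, and that the system is definable in an o-minimal structure near the grazing points and the equilibria on the guard. These assumptions hold for all analytic vector fields on compact subanalytic sets, with no transversality condition. We show that the formula can fail for a $C^\infty$ vector field that is analytic except at one grazing point.
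\end{abstract}

\section{Introduction}

The Poincar\'e-Hopf theorem counts equilibria by an Euler characteristic. In a hybrid system, continuous motion is interrupted by resets on a guard set $G$, and the count acquires a contribution from $G$. Consider a locally Lipschitz vector field $v$ on a compact locally contractible state space $X$, having finitely many zeros off $G$, all of them interior. Kvalheim \cite[Thm~1]{kv} proved that the indices of $-v$ at these zeros add up to $\chi(X)-\Xi(G)$. The \emph{guard index} $\Xi(G)$ is itself defined as a fixed point index. It is shown to equal $\chi(G)$ when $G$ is locally contractible and \emph{inflowing} \cite[Thm~2]{kv}.

The inflowing condition fails as soon as one trajectory touches the guard and flows on. This phenomenon, called grazing, is common in impact mechanics. The recent hybrid Conley index of Rivas and Kalies \cite{rk} also excludes it, through the trapping guard condition of \cite{kgk}. Our purpose is to compute $\Xi(G)$ in its presence.

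Two classical lines of work come closest. Morse \cite{morse} and Pugh \cite{pugh} allow trajectories to touch a boundary from the inside, but the resulting sum of Euler characteristics requires a smooth boundary and generic contact. Srzednicki \cite{srz} allows singular sets, but requires the exit set to be closed, as do the related results in \cite{mccord,kq,bs}. Grazing points are exactly the points at which the exit set fails to be closed. There are also formulas on singular spaces in terms of local indices of stratified vector fields or $1$-forms \cite{kt,dut}, and formulas allowing zeros on a smooth boundary \cite{ky}.

Theorem~\ref{th:main} allows singular sets, non-closed exit sets, degenerate contact and equilibria on the guard at the same time. It concerns semiflows, so trajectories may merge. Beyond local contractibility and compactness of the set of equilibria, it imposes a tameness condition only near the grazing points and the equilibria on the guard. Theorem~\ref{th:analytic} specializes it to analytic systems, and Corollary~\ref{cor:pugh} derives Pugh's formula from it, with corners allowed. Theorem~\ref{th:sharp} shows that tameness cannot be dropped even at a single point.

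\section{Main result}

\subsection{Hybrid systems}

Following \cite{kv}, a \concept{hybrid system} consists of a state space $X$, a closed guard $G\subset X$, a continuous local semiflow $\varphi$ on the flow set $F=X\setminus G$, and a reset relation. As observed there, the reset has no bearing on the equilibria of $\varphi$, so we omit it. We take $X$ to be a compact subset of $\R^n$ and write $Z\subset F$ for the set of equilibria of $\varphi$.

An \concept{extension} of $\varphi$ is a continuous local semiflow $\psi$ on a locally compact set $Y$, with $X\subset Y\subset\R^n$, such that $\psi^t(x)=\varphi^t(x)$ whenever the right side is defined. In the setting of \cite{kv} one can embed the ambient manifold in $\R^n$ and use the flow of any Lipschitz extension of $v$.

\subsection{Motivation: grazing and stopping sets}\label{sec:motivation}

Consider the oscillator $(\dot x,\dot y)=(y,-x)$ with a wall at $x=a$, where $0<|a|<1$:
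\[
X=\{x^2+y^2\le1,\ x\le a\},\quad G=X\cap\{x=a,\ y\ge0\}.
\]
For every $a$ this is a disk with an arc in its boundary. Yet the index sum is $0$ for $a<0$ and $1$ for $a>0$. The difference lies in the single point $(a,0)$, whose trajectory leaves $X$ in the first case and grazes the wall in the second.

To record such information, define the \concept{inward set} of $S\subset Y$ (cf. \cite{lzz,gs}) by
\[
S^+=\{y\in Y:\psi^t(y)\in S\text{ for all small }t>0\}.
\]

\begin{Def}
A set $T\subset G$ is a \concept{stopping set} if $A=X\setminus T$ satisfies $A^+=A$. Its \concept{grazing set} is $R=\cl T\setminus T$.
\end{Def}

The \concept{exit set} $X^-=X\setminus X^+$ is always a stopping set. The guard itself is one precisely when the \concept{departure set} $D=G\cap F^+$ is empty. This is so for an inflowing guard, since a trajectory passing from $G$ into $F$ would contradict its stability.

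\subsection{Statement of results}

The Euler characteristic $\chi$ and the index $\ind(Z)$ are reviewed in \S\ref{sec:standard}, the guard index in \S\ref{sec:guard}, and tameness in \S\ref{sec:tame}. For sets that are not compact, $\chi$ is the additive Euler characteristic, which gives an open $k$-cell the value $(-1)^k$.

\begin{Th}\label{th:main}
Assume that $X$ is locally contractible and $Z$ is compact.

(a) We have
\begin{equation}\label{eq:a}
\ind(Z)=\chi(X)-\Xi(G).
\end{equation}

(b) Let $\psi$ be an extension of $\varphi$, let $T$ be a stopping set with grazing set $R$, and put $A=X\setminus T$. Let $Z_G$ be the set of equilibria of $\psi$ in $G\cap\cl A$. Assume that $\cl T$ is locally contractible and that $(X,T,\psi)$ is tame at each point of $\cl R\cup Z_G$. Then
\begin{equation}\label{eq:b}
\Xi(G)=\chi(\cl T)-\chi(R)+\chi(A\cap N^+)
\end{equation}
for every sufficiently small compact definable neighborhood $N$ of $Z_G$ in $Y$. The last term is absent if $Z_G=\emptyset$.
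\end{Th}

\begin{Rem}
Part (a) contains \cite[Thm~1]{kv} and dispenses with its Lipschitz, finiteness and interiority hypotheses. It follows quickly from the known equilibrium index for semiflows \cite{srz,hirsch}; the substance of the theorem is (b). If $R=Z_G=\emptyset$, no tameness is required. The choice $T=X^-$ then gives Srzednicki's formula, and $T=G$ gives $\Xi(G)=\chi(G)$ as in \cite[Thm~2]{kv}.
\end{Rem}

For the oscillator with $T=X^-$, formula \eqref{eq:b} gives $\Xi(G)=1$ if $a<0$ and $\Xi(G)=1-1=0$ if $a>0$. It also covers $a=0$, when the center lies on the wall, and gives $\Xi(G)=1-1+1=1$.

For analytic systems the hypotheses of (b) are automatic. If $z$ is a hyperbolic zero, let $W^u_z$ be the intersection of its local unstable manifold with a sufficiently small open ball about $z$.

\begin{Th}\label{th:analytic}
Let $v$ be an analytic vector field on a real-analytic submanifold $M\subset\R^n$. Let $X\subset M$ be compact and subanalytic, and let $G\subset X$ be any closed set containing $X^-$. If $Z$ is compact, then \eqref{eq:a} and \eqref{eq:b} hold with $T=X^-$. If all zeros of $v$ in $G$ are hyperbolic, then $Z$ is compact and
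\begin{equation}\label{eq:exit}
\ind(Z)=\chi(X)-\chi(X^-)-\sum_{z}\chi(X^+\cap W^u_z),
\end{equation}
where $z$ runs over those zeros. If in addition $G$ is subanalytic, then
\begin{equation}\label{eq:dep}
\ind(Z)=\chi(X)-\chi(G)+\chi(D)-\sum_{z}\chi(F^+\cap W^u_z).
\end{equation}
Moreover, a hyperbolic zero $z\in F$ has index $\chi(X\cap W^u_z)$, even if $X$ is singular at $z$.
\end{Th}

The terms involving $W^u_z$ are analogous to the local Lefschetz contributions of Goresky and MacPherson \cite{gm}.

Next let $v,h_1,\dots,h_m$ be $C^\infty$ on a manifold $M$. Suppose that $X=\{h_1,\dots,h_m\ge0\}$ is compact, and let $F=\{h_1,\dots,h_m>0\}$. Write $k_i(x)$ for the least $k\ge0$ such that the Lie derivative $L_v^kh_i(x)$ is nonzero. Say that $v$ has \concept{generic contact} if, at each $x\in G$, all $k_i(x)$ are finite and the differentials of the functions $L_v^jh_i$ with $j<k_i(x)$ are independent. For a multi-index $k$, let $D_k$ be the set on which $k_i(x)=k_i$ and $L_v^{k_i}h_i>0$ for all $i$.

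\begin{Cor}\label{cor:pugh}
If $v$ has generic contact, then
\[
\ind(Z)=\chi(X)-\chi(G)+\sum_{k\ne0}\chi_c(D_k),
\]
where $\chi_c$ is the Euler characteristic with compact supports.
\end{Cor}

For $m=1$ this is Pugh's formula \cite{pugh} for $-v$. Without genericity, smoothness is not enough, even if all the sets involved are semialgebraic.

\begin{Th}\label{th:sharp}
For some $n$ there are a compact semialgebraic set $X\subset\R^n$ and a nowhere zero $C^\infty$ vector field on $\R^n$, analytic near every point of $X$ but one, such that $T=X^-$ is semialgebraic and the guard $G=\cl T$ satisfies
\[
\Xi(G)=\chi(\cl T)-\chi(R)+1.
\]
\end{Th}

\section{Preliminaries}

\subsection{Standard notions}\label{sec:standard}

A compact locally contractible subset of Euclidean space is a Euclidean neighborhood retract (ENR) and has finitely generated homology \cite[Thm~A.7, Cor.~A.8]{hatcher}. For such a set, $\chi$ is the alternating sum of the Betti numbers. We use Dold's fixed point index \cite{dold}. In particular, a self-map of a compact ENR $K$ that is homotopic to the identity has total index $\chi(K)$.

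Fix an o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets \cite{vdd,dm}. ``Definable'' refers to this structure. We need the following facts from \cite[Ch.~3, 4, 8]{vdd}.
\begin{itemize}
\item Compact definable sets are triangulable. If $S\neq\emptyset$ is definable, then $\dim(\cl S\setminus S)<\dim S$.
\item Counting cells with signs defines a finitely additive function $\chi$ on definable sets, which agrees with the previous one on compact sets.
\item For a definable map $e\colon S\to S'$, not necessarily continuous, $y\mapsto\chi(e^{-1}(y))$ is definable and takes finitely many values. If it has constant value $c$, then $\chi(S)=c\,\chi(S')$.
\end{itemize}

\begin{Lem}\label{lem:splice}
Let $K'\subset K\subset\R^k$ be compact, with $K'$ locally contractible. Suppose that $\cl{K\setminus K'}$ lies in an open set $W$ for which $K\cap W$ and $K'\cap W$ are definable. Then $K$ is an ENR and $\chi(K)=\chi(K')+\chi(K\setminus K')$.
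\end{Lem}

\begin{proof}
Choose a compact semialgebraic neighborhood $B\subset W$ of $\cl{K\setminus K'}$. Near each of its points, each of the sets $K$, $K\setminus\inte B$, $K\cap B$ and $K\cap\partial B$ is either definable or equal to $K'$. All four are therefore compact ENRs, and Mayer-Vietoris gives
\[
\chi(K)=\chi(K\setminus\inte B)+\chi(K\cap B)-\chi(K\cap\partial B).
\]
The same holds for $K'$, and only the middle term changes. Now subtract.
\end{proof}

For a local semiflow $\psi$, write $\psi^I(S)=\{\psi^t(y):t\in I,\ y\in S\}$, and call $\psi^{[0,t]}(y)$ a \concept{segment}. We will use the following standard fact.
\begin{itemize}
\item[(P)] If a compact set $K$ contains no equilibrium, then there is $\epsilon>0$ such that $\psi^t(y)\ne y$ for $y\in K$ and $0<t\le\epsilon$.
\end{itemize}
Indeed, suppose that $\psi^{t_k}(y_k)=y_k\to y$ with $t_k\downarrow0$. For small fixed $t$ we have $\psi^t(y_k)=\psi^{s_k}(y_k)$ with $0\le s_k<t_k$, so $\psi^t(y)=y$.

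Let $Z_0$ be a compact set of equilibria of $\varphi$, and let $V$ be an open neighborhood of $Z_0$ such that $\cl V\subset F$ contains no other equilibria. By (P), the fixed point index of $\varphi^\tau|_V$ is independent of $V$ and of small $\tau>0$. It is denoted $\ind(Z_0)$ \cite{srz,hirsch}. If $\varphi$ is generated by a continuous vector field $v$ near an isolated zero $z$ in the interior of a manifold, then $(x-\varphi^\tau(x))/\tau\to-v(x)$ uniformly near $z$. Thus $\ind(\{z\})$ is the Hopf index of $-v$, as in \cite{kv}.

\subsection{The guard index}\label{sec:guard}

Assume that $X$ is an ENR and $Z$ is compact, and choose $V$ as above for $Z_0=Z$. Call a continuous function $a\colon F\to(0,\infty)$ \concept{short} if, for all $x\in F$ and $0<t\le a(x)$, the point $\varphi^t(x)$ is defined, lies within distance $d(x,G)$ of $x$, and differs from $x$ when $x\notin V$. By (P), small constants have these properties locally, so a partition of unity produces a short function. The map
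\[
f_a(x)=\varphi^{a(x)}(x)\ \ (x\in F),\qquad f_a(x)=x\ \ (x\in G)
\]
is continuous on $X$, and its fixed point set outside $V$ is $G$.

\begin{Def}
The \concept{guard index} $\Xi(G)$ is the fixed point index of $f_a$ on $X\setminus\cl V$.
\end{Def}

Short functions form a convex set, so the choice of $a$ is immaterial. A function that is short for $V$ is short for any larger neighborhood, so the choice of $V$ is immaterial too. Under the hypotheses of \cite[Thm~1]{kv} this number agrees with the guard index defined there, since both satisfy \eqref{eq:a}.

\subsection{Inward sets and tameness}\label{sec:tame}

For all $S,S'\subset Y$ we have $(S\cap S')^+=S^+\cap S'^+$ and $S^+\subset\cl S$, and also $S^+\subset S^{++}$. Hence $K^{++}=K^+$ for closed $K$.

\begin{Lem}\label{lem:segment}
Let $Q\subset P$ be closed in $Y$, and put $L=P\setminus Q$.

(i) If $L\subset P^+$, then a segment that starts in $L$ and misses $Q$ lies in $L$.

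(ii) A segment in $P$ that meets $Q$ either ends in $Q$ or meets $Q\cap L^+$.
\end{Lem}

\begin{proof}
For (i), consider the last time up to which the segment stays in $P$. For (ii), consider the last time at which it is in $Q$.
\end{proof}

\begin{Def}
The triple $(X,T,\psi)$ is \concept{tame} at $x\in X$ if there are an open ball $W\ni x$ and $\tau_0>0$ such that $X\cap W$, $T\cap W$ and $Y\cap W$ are definable and $\psi$ is defined and definable on $[0,\tau_0]\times(Y\cap W)$.
\end{Def}

A compact set of tame points lies in a finite union $W$ of such balls, with a common $\tau_0$. We call $W$ a \concept{tame region}, and write $S\Subset W$ if $\cl S$ is a compact subset of $Y\cap W$.

If $S\Subset W$ is definable, then so is $S^+$. By o-minimality, every trajectory lies in $S$ for all small $t>0$ or lies outside $S$ for all small $t>0$. On such sets $S\mapsto S^+$ therefore preserves unions and differences (cf. \cite{lzz,gs}).

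The next lemma supplies small definable index pairs in the sense of Conley \cite{conley}.

\begin{Lem}\label{lem:lens}
Let $W$ be a tame region and let $y\in Y\cap W$ be a point that is not an equilibrium. There are nonempty compact definable sets $Q\subset P\Subset W$ such that $L=P\setminus Q$ is a neighborhood of $y$ in $Y$, $L^+=L$, and every trajectory starting in $P$ is outside $P$ at some time less than $\tau_0$.
\end{Lem}

\begin{proof}
By (P) there is $t_0\in(0,\tau_0/2)$ such that $t\mapsto\psi^t(y)$ is injective on $[0,2t_0]$ with values in $W$. For a compact definable neighborhood $B$ of $y$ in $Y$, put
\[
P=\psi^{[0,t_0]}(B),\quad Q'=\psi^{[t_0,2t_0]}(B),\quad Q=P\cap Q'.
\]
If $B$ is small, then $P\Subset W$, $B\cap Q'=\emptyset$ and $P\cap\psi^{2t_0}(B)=\emptyset$. This gives the first and last assertions.

A point of $L$ is $\psi^s(b)$ with $b\in B$ and $s<t_0$, so for a short time it stays in $P$ and outside the closed set $Q'$. A point of $Q$ is $\psi^s(b)$ with $t_0\le s<2t_0$, so for a short time it stays in $Q'$. Since $P$ is closed, $L^+=L$.
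\end{proof}

\begin{Lem}\label{lem:vanish}
Let $W$ be a tame region and let $S\Subset W$ be definable. If $\cl S$ contains no equilibrium, then $\chi(S^+)=0$.
\end{Lem}

\begin{proof}
The function $S\mapsto\chi(S^+)$ is finitely additive. Covering $\cl S$ by finitely many sets $P$ from Lemma~\ref{lem:lens}, we may assume that $S\subset P$. By induction on dimension, applied to $\cl S\setminus S$, we may also assume that $S$ is compact.

For $x\in S$ put
\[
\sigma(x)=\max\{t:\psi^{[0,t]}(x)\subset S\},\qquad e(x)=\psi^{\sigma(x)}(x).
\]
Then $\sigma<\tau_0$, and $e$ is a definable map of $S$ onto $S\setminus S^+$. This is Wa\.zewski's exit map. It is discontinuous in general, but it behaves well on each fiber. For $y\in S\setminus S^+$, the graph of $\sigma$ over $e^{-1}(y)$ is the compact set
\[
\{(x,t)\in S\times[0,\tau_0]:\psi^{[0,t]}(x)\subset S,\ \psi^t(x)=y\}.
\]
Thus $e^{-1}(y)$ is compact, $\sigma$ is continuous on it, and $(s,x)\mapsto\psi^{s\sigma(x)}(x)$ contracts it to $y$. Every fiber has Euler characteristic $1$. Hence $\chi(S)=\chi(S\setminus S^+)$, and so $\chi(S^+)=0$.
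\end{proof}

\section{Proofs of Theorems \ref{th:main}--\ref{th:sharp}}

\subsection{Proof of Theorem \ref{th:main}}

For (a), take a short function $a$. After replacing it by $\min(a,\tau)$ with $\tau$ small, we have $f_a=\varphi^\tau$ on $\cl V$. The maps $f_{sa}$, $0\le s\le1$, join $f_a$ to the identity. Thus \eqref{eq:a} follows from the Lefschetz theorem and additivity of the index.

Part (b) will be reduced to the following statement.

\begin{Prop}\label{prop:core}
Let $X\subset Y$ be compact and locally contractible. Let $T\subset X$ be such that $A=X\setminus T$ satisfies $A^+=A$, and put $R=\cl T\setminus T$. Assume that $\cl T$ is locally contractible, that $(X,T,\psi)$ is tame on $\cl R$, and that the set $Z$ of equilibria in $\cl A$ misses $\cl T$. Then
\[
\ind(Z)=\chi(X)-\chi(\cl T)+\chi(R).
\]
\end{Prop}

Here the index refers to the local semiflow that $\psi$ induces on $U=X\setminus\cl T$, by Lemma~\ref{lem:segment}(i). Grazing makes the induced motion on $X/\cl T$ discontinuous. Stopping the motion near $\cl R$ restores continuity but creates fixed points. We remove these by attaching circles and rotating them, and Lemma~\ref{lem:vanish} shows that the circles change the Euler characteristic by exactly $\chi(R)$.

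\begin{proof}
\emph{Step 1: attaching circles.}
Let $W\supset\cl R$ be a tame region. The set $R$ is definable, and $\cl R\subset\cl A\cap\cl T$ contains no equilibrium. Cover $\cl R$ by the interiors of sets $L_j=P_j\setminus Q_j$, $1\le j\le m$, from Lemma~\ref{lem:lens}. Put $L=\bigcup L_j$ and $P=\bigcup P_j$. Then $L^+=L$, and $P$ contains no equilibrium.

Let $\rho_j(y)=d(y,Q_j)$. Define $\hat Y$ to be the set of $(y,u)\in Y\times\C^m$ such that, for each $j$,
\[
u_j=0\quad\text{or}\quad\big(y\in P_j\text{ and }|u_j-\rho_j(y)|=\rho_j(y)\big).
\]
This set is closed in $Y\times\C^m$, and the projection $\pi\colon\hat Y\to Y$ is proper. If $y\in L_j$, then $u_j=\rho_j(y)(1-\zeta_j)$ with $\zeta_j\in S^1$ arbitrary. If $y\notin L_j$, then $u_j=0$. So the fiber of $\pi$ is a torus of positive dimension over $L$ and a point elsewhere.

Let $\hat X$, $\hat T$ and $\hat U$ be the preimages of $X$, $\cl T$ and $U$. A torus minus a point has $\chi=-1$. Lemma~\ref{lem:splice}, applied to $X\times\{0\}\subset\hat X$ and to $\cl T\times\{0\}\subset\hat T$, therefore shows that $\hat X$ and $\hat T$ are compact ENRs with
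\[
\chi(\hat X)=\chi(X)-\chi(X\cap L),\quad \chi(\hat T)=\chi(\cl T)-\chi(\cl T\cap L).
\]
The set $A\cap L$ equals its own inward set, so $\chi(A\cap L)=0$ by Lemma~\ref{lem:vanish}. It is the disjoint union of $U\cap L$ and $R$. Hence $\chi(U\cap L)=-\chi(R)$, and
\begin{equation}\label{eq:count}
\chi(\hat X)-\chi(\hat T)=\chi(X)-\chi(\cl T)+\chi(R).
\end{equation}

\emph{Step 2: lifting the semiflow.}
Define $\hat\psi^t(y,u)=(\psi^t(y),u')$, where
\[
u_j'=\begin{cases}u_j\,\rho_j(\psi^t(y))/\rho_j(y),&\psi^{[0,t]}(y)\subset L_j,\\0,&\text{otherwise.}\end{cases}
\]
Then $\hat\psi^0$ is the identity. To prove continuity, fix $j$ and let $(t_k,y_k,u^k)\to(t,y,u)$. Let $\gamma_k$ and $\gamma$ be the corresponding segments in $Y$. By passing to subsequences it suffices to treat two cases.

Suppose first that every $\gamma_k$ lies in $L_j$, so that $\gamma\subset P_j$. If $\gamma\subset L_j$, convergence is clear from the formula. Otherwise $\gamma$ ends in $Q_j$ by Lemma~\ref{lem:segment}(ii), and
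\[
|(u^k)'_j|\le2\rho_j(\psi^{t_k}(y_k))\to0=u_j'.
\]

Suppose next that no $\gamma_k$ lies in $L_j$. We must show that $u'_j=0$. If not, then $u_j\ne0$ and $\gamma\subset L_j$. For large $k$ it follows that $u^k_j\neq0$, so $y_k\in L_j$, and that $\gamma_k$ misses $Q_j$. This contradicts Lemma~\ref{lem:segment}(i).

\emph{Step 3: stopping and rotating.}
Choose continuous functions $\beta_j\colon Y\to[0,1]$ with compact support in $\inte L_j$, such that $O=\{\sum\beta_j>0\}$ contains $\cl R$. For $s\in[0,1]$, let $\Theta_s\colon\hat Y\to\hat Y$ fix $y$ and multiply $\zeta_j$ by $e^{is\beta_j(y)}$ for each $j$ with $y\in L_j$. This is a continuous homotopy starting at the identity, and $\Theta_1$ has no fixed point over $O$.

Choose a continuous $\alpha\colon X\to[0,1]$ that vanishes near $\cl R$ and equals $1$ outside $O$. Choose an open neighborhood $V$ of $Z$ in $X$ and a closed neighborhood $J$ of $\cl T\cup P$ in $Y$, with $\cl V\cap J=\emptyset$. Take $\tau>0$ so small that $\psi^\tau$ is defined on $X$, that $\psi^\tau|_V$ has index $\ind(Z)$, and that
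\begin{enumerate}
\item $\psi^{[0,\tau]}(\operatorname{supp}\alpha)$ misses $\cl R$;
\item $\psi^{[0,\tau]}(\cl V)$ misses $J$;
\item $\psi^t(x)\ne x$ for $x\in\cl A\setminus V$ and $0<t\le\tau$.
\end{enumerate}
The last condition is possible by (P). Define $g_s\colon\hat X\to\hat Y$ by
\[
g_s(p)=\Theta_s\big(\hat\psi^{\,s\tau\alpha(x)}(p)\big),\qquad x=\pi(p).
\]
The map $g_1$ has no fixed point over $\cl A\setminus V$. Indeed, if $\alpha(x)>0$ then it moves $x$, by 3). If $\alpha(x)=0$, then $x\in O$ and $g_1(p)=\Theta_1(p)\ne p$. By compactness there is $\delta>0$ such that
\begin{equation}\label{eq:delta}
\|g_1(p)-p\|\ge\delta\quad\text{whenever }\pi(p)\in\cl A\setminus V.
\end{equation}

\emph{Step 4: collapsing $\hat T$.}
Let $\Sigma=\hat U\cup\{*\}=\hat X/\hat T$ be the one-point compactification of $\hat U$. As the quotient of a compact ENR by a closed sub-ENR, it is a compact ENR, and
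\begin{equation}\label{eq:sigma}
\chi(\Sigma)=1+\chi(\hat X)-\chi(\hat T).
\end{equation}
(If $\hat T=\emptyset$, the point $*$ is isolated.)

Let $\Omega$ be the set of $(s,p)\in[0,1]\times\hat X$ for which the segment $\psi^{[0,s\tau\alpha(x)]}(x)$ lies in $U$, where $x=\pi(p)$. Put $h_s(p)=g_s(p)$ on $\Omega$, and $h_s(p)=*$ otherwise. We claim that $h$ is continuous.

Since $U\subset A=A^+\subset X^+$, Lemma~\ref{lem:segment}(i) shows that $\Omega$ is open. Suppose that $(s_k,p_k)\in\Omega$ converge to $(s,p)\notin\Omega$. The limiting segment lies in $X$ and meets $\cl T$. If $\alpha(x)=0$, it is a single point. If $\alpha(x)>0$, it misses $R$ by 1), and $\cl T\cap U^+\subset\cl T\cap A=R$. In either case it ends in $\cl T$, by Lemma~\ref{lem:segment}(ii). Thus $g_{s_k}(p_k)\to g_s(p)\in\hat T$, which proves the claim.

Since $h_s(\hat T)\subset\{*\}$, we obtain a homotopy $h_s\colon\Sigma\to\Sigma$ that starts at the identity and fixes $*$.

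\emph{Step 5: counting fixed points.}
Let $r_X$ and $r_T$ be retractions of Euclidean neighborhoods onto $\hat X$ and $\hat T$. Let $\lambda\colon\hat X\to[0,1]$ be a cutoff function equal to $1$ near $\hat T$. If its support is close enough to $\hat T$, then
\[
\kappa(p)=r_X\big(p+\lambda(p)(r_T(p)-p)\big)
\]
defines a self-map of $\hat X$ that moves points by less than $\delta$ and is the identity outside $\pi^{-1}(J)$. It is homotopic to the identity relative to $\hat T$, and it sends a neighborhood of $\hat T$ into $\hat T$. So it descends to $\Sigma$.

The map $\kappa\circ h_1\colon\Sigma\to\Sigma$ is homotopic to the identity. It is constant near $*$, so $*$ is an isolated fixed point of index $1$. Any other fixed point $p$ satisfies $h_1(p)=g_1(p)$ and $\|g_1(p)-p\|<\delta$, so $\pi(p)\in V$ by \eqref{eq:delta}. Over the complement of $J$ the projection $\pi$ is a homeomorphism, and by 2) it identifies $\kappa\circ h_1$ over $V$ with $\psi^\tau|_V$. The Lefschetz theorem gives $\chi(\Sigma)=1+\ind(Z)$. Combine this with \eqref{eq:count} and \eqref{eq:sigma}.
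\end{proof}

We now prove (b). Let $W$ be a tame region containing $\cl R\cup Z_G$. Let $N\Subset W$ be a compact definable neighborhood of $Z_G$ in $Y$ that misses $Z$. Put
\[
A'=A\setminus N^+,\quad T'=T\cup(A\cap N^+),\quad R'=\cl{T'}\setminus T'.
\]
A trajectory starting in $N^+$ stays there for a short time. By o-minimality, one starting outside $N^+$ is outside $N$ for all small $t>0$. Hence $(Y\setminus N^+)^+=Y\setminus N^+$, and therefore $A'^+=A'$.

The set $\cl{A'}$ misses $\inte N$, so the equilibria in it are exactly the points of $Z$. These lie outside $\cl{T'}\subset G\cup N$. Also $\cl{R'}\subset\cl R\cup N\subset W$, so $(X,T',\psi)$ is tame on $\cl{R'}$. By Lemma~\ref{lem:splice}, $\cl{T'}$ is an ENR and
\[
\chi(\cl{T'})=\chi(\cl T)+\chi(\cl{T'}\setminus\cl T).
\]
The definable set $\cl{T'}\setminus T$ is the disjoint union of $R$ and $\cl{T'}\setminus\cl T$. It is also the disjoint union of $R'$ and $A\cap N^+$. Therefore
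\[
\chi(\cl{T'})-\chi(R')=\chi(\cl T)-\chi(R)+\chi(A\cap N^+).
\]
Proposition~\ref{prop:core}, applied to $T'$, and \eqref{eq:a} now give \eqref{eq:b}.

\subsection{Proof of Theorem \ref{th:analytic} and Corollary \ref{cor:pugh}}

Take $Y=M$, let $\psi$ be the local flow of $v$, and use the structure of globally subanalytic sets. Since $X^-\subset G$, Lemma~\ref{lem:segment}(i) shows that $\psi$ induces a local semiflow $\varphi$ on $F$. The flow is analytic in $(t,x)$, so it is definable on small compact boxes. Consequently $X^+$ is definable, and so is $F^+=X^+\setminus G^+$ when $G$ is subanalytic. Each of these sets equals its own inward set.

Thus $T=X^-$, and $T=G\setminus D$ for subanalytic $G$, are definable stopping sets, with $A=X^+$ and $A=F^+$ respectively. Every point of $X$ is tame. If $Z$ is compact, Theorem~\ref{th:main} applies, and $\chi(\cl T)-\chi(R)=\chi(T)$.

Hyperbolic zeros are isolated. So if all zeros in $G$ are hyperbolic, there are finitely many of them and $Z$ is compact. To obtain \eqref{eq:exit} and \eqref{eq:dep}, it remains to evaluate $\chi(A\cap N^+)$ at a hyperbolic zero $z$.

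The local stable and unstable manifolds are analytic \cite[\S7]{iy}. Choose analytic coordinates $(p,q)$ in which they are $\{q=0\}$ and $\{p=0\}$. After a linear change of $p$ and of $q$, near $z$ the norm $|p|$ strictly decreases along trajectories where $p\neq0$, and $|q|$ strictly increases where $q\ne0$. For small $\epsilon$ and $0<\eta\le\epsilon$, the box $N=\{|p|\le\eta,\ |q|\le\epsilon\}$ therefore has
\[
N^+=\{|p|\le\eta,\ |q|<\epsilon\}.
\]
For any definable $S$, the number $\chi(S\cap\{|p|=c,\ |q|<\epsilon\})$ is constant for small $c>0$. Since $\chi((0,\eta])=0$, for small $\eta$ we get
\begin{equation}\label{eq:local}
\chi(S\cap N^+)=\chi(S\cap\{p=0,\ |q|<\epsilon\})=\chi(S\cap W^u_z).
\end{equation}
The last equality holds because the shape of the small ball is irrelevant. For a compact definable $K$, the Euler characteristic of its intersection with such a ball is that of the local homology $H_\bullet(K,K\setminus\{z\})$, and the general case follows by additivity.

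Taking $S=A$ proves \eqref{eq:exit} and \eqref{eq:dep}; zeros outside $\cl A$ contribute nothing. If $z\in F$, apply Proposition~\ref{prop:core} to $X\cap N$ and its exit set. This gives $\ind(\{z\})=\chi(X\cap N^+)$, and \eqref{eq:local} with $S=X$ completes the proof of Theorem~\ref{th:analytic}.

For Corollary~\ref{cor:pugh}, note that generic contact forces $v\neq0$ on $G$. If $v$ and the $h_i$ are analytic, then $D$ is the disjoint union of the locally closed sets $D_k$, $k\ne0$, and the claim is \eqref{eq:dep}.

In general, let $d=\dim M$. Stratify $(\R^{d+1})^m$ by the position and sign of the first nonzero entry, if any, in each factor. This is a Whitney stratification. Generic contact says that the map $(L_v^jh_i)_{i\le m,\,j\le d}$ is transverse to it along the compact set $X$, and this is an open condition. Give $M$ an analytic structure, and approximate $(v,h)$ by analytic data on a precompact neighborhood of $X$ \cite{hirschDT}. If the approximation is close, generic contact persists along the linear homotopy between the two sets of data. By Thom's first isotopy lemma \cite{mather}, the topological types of $X$, $G$ and $D_k$ do not change. No zero crosses $G$, so $\ind(Z)$ does not change either. The corollary follows from the analytic case.

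\subsection{Proof of Theorem \ref{th:sharp}}

Consider the planar cusps
\[
C=\{x\ge0,\ |y|\le x^2\},\quad C_0=\{x>0,\ -x^2\le y<x^2\}.
\]
The point $\big(\cos\theta,\frac45(2\cos\theta+\sin\theta)\big)$ is interior to $C$ when $\theta=-\arctan2$. We can therefore choose phases $\phi_1,\dots,\phi_m$ such that, for every real $\theta$, this point lies in $C$ for at least one of the angles $\theta+\phi_j$.

For $s>0$ put
\[
\mu(s)=e^{-1/s},\qquad \xi_j(s)=\mu(s)\cos(\phi_j-1/s),
\]
and extend these functions by zero to $s\le0$. Write points of $\R^{2m+1}$ as $(w,s)$ with $w=(x_1,y_1,\dots,x_m,y_m)$. Let $v$ be the vector field
\[
\dot s=1,\qquad \dot x_j=\xi_j'(s),\qquad \dot y_j=4\mu'(s)x_j.
\]
It is $C^\infty$, nowhere zero, and analytic for $s>0$. Fix $\epsilon>0$ so small that $\|\dot w\|<1$ on the cone $\|w\|\le s\le\epsilon$. Trajectories can then leave this cone only through $s=\epsilon$. Put
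\begin{align*}
X&=\{\|w\|\le s\le\epsilon,\ (x_j,y_j)\in C\text{ for some }j\},\\
A_0&=\{\|w\|\le s<\epsilon,\ (x_j,y_j)\in C_0\text{ for some }j\}.
\end{align*}
The origin is the only point of $X$ with $s=0$, and it is not in $A_0$.

We claim that $X^+=A_0\cup\{0\}$. For $s>0$ we have $|\xi_j'|\le\sqrt2\,\mu'$, so
\[
\tfrac{d}{dt}(y_j\pm x_j^2)=2x_j(2\mu'\pm\xi_j')>0\quad\text{if }x_j>0.
\]
Moreover $x_j(t)$ is analytic and nonconstant, so it has a fixed nonzero sign for small $t>0$. It follows that $(x_j,y_j)$ stays in $C$ for a short time if it starts in $C_0$, and otherwise lies outside $C$ for all small $t>0$. Thus $X^+\setminus\{0\}=A_0$.

The trajectory of the origin is $s=t$ and
\[
x_j=\mu(t)\cos\theta_j,\quad y_j=\tfrac45\mu(t)^2(2\cos\theta_j+\sin\theta_j),
\]
where $\theta_j=\phi_j-1/t$. The cusp $C$ is invariant under $(x,y)\mapsto(cx,c^2y)$ for $c>0$. By the choice of phases, at each time some $(x_j,y_j)$ lies in $C$. So $0\in X^+$, which proves the claim. In particular $T=X^-$ is semialgebraic.

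To compute $\chi(A_0)$, use instead the constant field $\dot s=1$, $\dot x_j=0$, $\dot y_j=1/(2m)$. Its flow is semialgebraic, and the inward set of $X$ for this flow is exactly $A_0$. Lemma~\ref{lem:vanish} gives $\chi(A_0)=0$.

Returning to $v$, we find that $\chi(X)-\chi(T)=\chi(A_0)+1=1$. Since $Z=\emptyset$, formula \eqref{eq:a} gives
\[
\Xi(G)=\chi(X)=\chi(T)+1=\chi(\cl T)-\chi(R)+1.
\]

\section{Conclusion}

Under the hypotheses of Theorem~\ref{th:main}(b), the guard index is a sum of three Euler characteristics, which come from the stopping set, its grazing points, and the equilibria on the guard. When $v$ is polynomial and $X$ is semialgebraic, the exit set is semialgebraic and can be computed from finitely many Lie derivatives \cite{lzz,gs}. If $v$ has no zeros on the guard, \eqref{eq:exit} then gives the total index by a cell decomposition, with no need to integrate $v$ or locate its zeros.

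Theorem~\ref{th:sharp} shows that some condition on the dynamics at grazing points is needed, while Corollary~\ref{cor:pugh} shows that definability is not the only sufficient one. We do not know a purely topological condition covering both the definable and the generic smooth cases. We have also assumed throughout that forward trajectories are unique.

\end{document}
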